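\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Zo}{\mathcal{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\hatu}{\hat{\mathbf{u}}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\elo}{\underline{\varepsilon}}
\newcommand{\eup}{\overline{\varepsilon}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{target}[theorem]{Problem}

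\begin{document}

\title{Optimal lower and upper a posteriori error bounds for PINNs governed by linear evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semigroup-based certificates for physics-informed neural networks limit the prediction error from above, but do not reveal by how much they overestimate it. We determine the exact set of errors that are compatible with the growth constants of the semigroup, a boundary gain, the residuals, and the values of the differential and boundary operators on a chosen space of functions. For linear evolution equations in Banach spaces this set is an interval, and we give variational formulas for both endpoints. The upper endpoint never exceeds the certificate of Hillebrecht and Unger and can be smaller by an arbitrary factor. The lower endpoint is the best lower bound that this information permits. Neither exponential stability nor a time derivative of the boundary residual is required. With suitably chosen functions, the interval shrinks to the true error at a rate that does not depend on the operator. In Hilbert spaces the optimal interval can be smaller still, and we obtain it as the limit of finite semidefinite programs. The heat equation and the Klein-Gordon equation serve as examples.
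\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) \cite{RaiPK19} is trained to make the residuals of a partial differential equation (PDE) small. After training, these residuals can be evaluated and rigorously bounded \cite{Eir24,MukFDL26}, whereas the solution remains unknown. What, exactly, do they tell us about the error?

For linear evolution equations, Hillebrecht and Unger \cite[Thm.~III.3]{HilU22} bound the error at a given time by the norms of the residuals, the growth constants of the semigroup, and a gain from input-to-state stability (ISS). They leave open the treatment of systems that are not exponentially stable, and note that their method gives no lower bound by which its sharpness could be judged. In \cite[Thm.~3.1]{HilU25} they remove the ISS assumption at the price of a time derivative of the boundary residual, and in \cite{HilU26} they compute ISS gains for analytic semigroups. All of these results are upper bounds.

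We give lower and upper bounds and prove that both are optimal. In addition to the data used in \cite{HilU22}, we allow the differential and boundary operators to be evaluated on a space of functions, which we call probes. Our main result, Theorem~\ref{thm:optimal}, identifies the set of errors compatible with this information as an interval with explicit endpoints. The upper bound improves on \cite{HilU22} even if no probe is used, and it contains the bound of \cite{HilU25} as a special case (Corollary~\ref{cor:forward}). We also quantify the width of the interval (Proposition~\ref{prop:width}) and solve the same problem within the class of Hilbert spaces (Theorem~\ref{thm:hilbert}).

The closest work on lower bounds is that of Huseynov, Ahmadova, and Bashirov \cite{HusAB26}, which concerns ordinary differential equations. It uses either a lower one-sided Lipschitz constant, which does not exist for the heat equation, or a ``finite-probe'' bound that, unlike ours, evaluates the matrix exponential. Ernst, Rekatsinas, and Urban \cite{ErnRU25} obtain two-sided bounds for elliptic and parabolic problems in the norms of a variational formulation. Neither paper determines the best bound at a fixed time for a general semigroup.

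Several ingredients are classical. Asking for all errors compatible with given information is the viewpoint of optimal recovery \cite{MicR77}. Our correctors are a form of defect correction \cite{Ste78}, ISS estimates with fading memory appear in \cite{Gru02}, and the extremal problems are built with quotient norms and the Yosida approximation \cite{EngN00}. Nothing in Section~\ref{sec:error} depends on the approximation being a neural network.

\paragraph*{Notation}
All Banach spaces are real, and we omit the subscript of a norm if the space is clear. We write $L^1_\omega(X)$ for the measurable functions $f\colon[0,\infty)\to X$ with $\|f\|_{1,\omega}\coloneqq\int_0^\infty\me^{\omega\tau}\|f(\tau)\|\dd\tau<\infty$. The space $C_\nu(U)$ consists of the continuous functions $\rho\colon[0,\infty)\to U$ with $\me^{\nu\tau}\rho(\tau)\to0$ as $\tau\to\infty$, and carries the norm $\|\rho\|_{\infty,\nu}\coloneqq\sup_\tau\me^{\nu\tau}\|\rho(\tau)\|$. Compactly supported functions are dense in both spaces. Convolution is $(m*f)(\tau)=\int_0^\tau m(\sigma)f(\tau-\sigma)\dd\sigma$, and $\sup\emptyset=0$.

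\section{Problem description}

Let $X$ and $U$ be Banach spaces, and let $\A\colon D(\A)\subseteq X\to X$ and $\B\colon D(\A)\to U$ be linear. We study the boundary and initial value problem (BIVP)
\begin{equation}\label{eq:bivp}
  \partial_t\uu=\A\uu,\qquad \uu(0)=\uu_0,\qquad \B\uu=\uu_b .
\end{equation}
An approximation $\hatu$ has the residuals
\[
  \RR_0=\hatu(0)-\uu_0,\qquad \RR=\partial_t\hatu-\A\hatu,\qquad \RR_b=\B\hatu-\uu_b .
\]
Hard boundary constraints correspond to $\RR_b=0$. We put $\ee=\hatu-\uu$ and fix a time $t>0$.

\begin{target}\label{prob:informal}
Without access to $\uu$, find the smallest interval that is guaranteed to contain $\|\ee(t)\|$.
\end{target}

To make this precise, we have to specify what is known.

\begin{assumption}\label{ass:semigroup}
The operator $\A_0=\A|_{\ker\B}$ generates a strongly continuous semigroup $\{\Sg(\tau)\}_{\tau\ge0}$ on $X$. The operator $\B$ has a linear right inverse $\B_0$ such that $\B_0$ and $\A\B_0$ are bounded from $U$ to $X$.
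\end{assumption}

With the norm $\|v\|_\A=\|v\|+\|\A v\|+\|\B v\|$, the space $D(\A)$ is isomorphic to $D(\A_0)\times U$ and hence complete. The semigroup extends to the extrapolation space $X_{-1}$, where its generator $\A_{-1}$ has domain $X$ \cite[Sec.~II.5]{EngN00}. We denote the extension by $\Sg$ as well. The operator $\D=\A\B_0-\A_{-1}\B_0$ is bounded from $U$ to $X_{-1}$. Since $v-\B_0\B v\in D(\A_0)$, we have $\A v=\A_{-1}v+\D\B v$, and therefore
\begin{equation}\label{eq:derivative}
  \tfrac{\mathrm d}{\mathrm d\tau}\Sg(\tau)v=\Sg(\tau)(\A v-\D\B v)\quad\text{in }X_{-1},\qquad v\in D(\A).
\end{equation}
The error is understood as the mild solution (see \cite{Sch20})
\begin{equation}\label{eq:mild}
  \ee(t)=\Sg(t)\RR_0+\int_0^t\Sg(t-s)\big(\RR(s)+\D\RR_b(s)\big)\dd s .
\end{equation}
For continuous, compactly supported $\rho\colon[0,\infty)\to U$, let $\Phi\rho=\int_0^\infty\Sg(\tau)\D\rho(\tau)\dd\tau$. This is the present state if the boundary value $\tau$ time units ago was $\rho(\tau)$.

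\begin{assumption}\label{ass:type}
The map $\Phi$ takes values in $X$, and constants $M\ge1$, $\omega\in\R$, and $\gamma,\nu\ge0$ are known with
\[
  \|\Sg(\tau)\|\le M\me^{\omega\tau},\qquad \|\Phi\rho\|\le\gamma\|\rho\|_{\infty,\nu}.
\]
\end{assumption}

Under these two assumptions we say that the BIVP is of \emph{type} $(M,\omega,\gamma,\nu)$, and we extend $\Phi$ to $C_\nu(U)$ by continuity. We abbreviate
\[
  \beta=\max\{\omega,\nu\},\qquad \kappa=\nu-\omega .
\]
If the system is ISS with gain function $\tilde\gamma$, then $\|\Phi\rho\|\le\tilde\gamma(\|\rho\|_{\infty,0})$, so by linearity we can take $\nu=0$ and $\gamma=\inf_{s>0}\tilde\gamma(s)/s$. This is the setting of \cite[Thm.~III.3]{HilU22}. In the form given in \cite[Thm.~1.1]{HilU25}, that theorem states
\begin{equation}\label{eq:HU}
  \|\ee(t)\|\le M\me^{\omega t}\|\RR_0\|+\int_0^tM\me^{\omega(t-s)}\|\RR(s)\|\dd s+\tilde\gamma\big(\|\RR_b\|_{L^\infty(0,t;U)}\big).
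\end{equation}
Allowing $\nu>0$ admits conservative and unstable systems, see Section~\ref{sec:kg}.

\begin{assumption}\label{ass:residual}
The residuals satisfy $\RR\in L^1(0,t;X)$, $\RR_b\in C([0,t];U)$, $\RR_0\in D(\A)$, and $\B\RR_0=\RR_b(0)$.
\end{assumption}

For a smooth network, the last condition is just the compatibility $\B\uu_0=\uu_b(0)$ of the data. All three assumptions are in force from now on.

Finally, we fix a subspace $V\subseteq D(\A)$ with $\RR_0\in V$, and regard $v$, $\A v$, and $\B v$ as known for $v\in V$. The elements of $V$ are the \emph{probes}. They need not satisfy any boundary condition. In computations $V$ is finite-dimensional, but the theory does not require this. The next definition describes the problems that cannot be told apart from \eqref{eq:bivp}.

\begin{definition}\label{def:attainable}
Let $\delta>0$. A \emph{$\delta$-comparison problem} consists of a Banach space $X'$ that contains $X$ isometrically, a BIVP $(\A',\B')$ on $X'$ with boundary space $U$ and type $(M,\omega,\gamma,\nu)$, and a linear map $J\colon V\to D(\A')$ with
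\begin{equation}\label{eq:comparison}
  \B'Jv=\B v,\qquad \|Jv-v\|+\|\A'Jv-\A v\|\le\delta\|v\|_\A,\qquad v\in V.
\end{equation}
Its error $\ee'(t)$ is the mild solution for the residuals $J\RR_0$, $\RR$, $\RR_b$. A number $\xi$ is \emph{attainable} if for every $\delta>0$ there is a $\delta$-comparison problem with $\big|\|\ee'(t)\|-\xi\big|\le\delta$.
\end{definition}

Consider any certificate that is valid for all BIVPs of the given type, sees the residuals and probe values only through norms of their linear combinations, and is continuous under the perturbations \eqref{eq:comparison}. Applying it to comparison problems and letting $\delta\to0$ shows that it cannot exclude any attainable number. Problem~\ref{prob:informal} thus takes the following form.

\begin{target}\label{prob:formal}
Determine the set of attainable numbers from the type, the residuals, and the probes.
\end{target}

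\section{Error estimation}\label{sec:error}

We first derive the bounds and then prove their optimality. The third subsection estimates the distance between them, and the fourth treats Hilbert spaces.

\subsection{Lower and upper bounds}

We collect residuals in the Banach space $\E=X\times L^1_\omega(X)\times C_\nu(U)$ and identify $x\in X$ with $(x,0,0)$. A triple produces the state
\[
  \Pi(x,f,\rho)=x+\int_0^\infty\Sg(\tau)f(\tau)\dd\tau+\Phi\rho .
\]
The map $\Pi$ occurs only in proofs. The triple of our approximation is $y_t=(\RR_0,f_t,\rho_t)$, where
\[
  f_t(\tau)=\RR(t-\tau)+\A\RR_0,\qquad \rho_t(\tau)=\RR_b(t-\tau)-\RR_b(0)\qquad\text{for }\tau<t,
\]
and both functions vanish for $\tau\ge t$. Two operations on triples can be carried out without knowing $\Sg$.

A \emph{corrector} is a finite sum $w(\tau)=\sum_i\alpha_i(\tau)v_i$ with $v_i\in V$ and locally absolutely continuous $\alpha_i$ such that $\alpha_i,\dot\alpha_i\in L^1_\beta(\R)$. It defines the triple
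\[
  \Zo w=\big(w(0),\ \dot w+\A w,\ -\B w\big)\in\E .
\]
A \emph{filter} is a pair $\mu=(c,m)\in\R\times L^1_\beta(\R)$, viewed as the measure with an atom $c$ at zero and density $m$. We set
\[
  \|\mu\|=|c|+M\|m\|_{1,\omega},\qquad
  \mu*(x,f,\rho)=\big(cx,\ cf+mx+m*f,\ c\rho+m*\rho\big).
\]
This is a continuous action of the convolution algebra $\R\times L^1_\beta(\R)$ on $\E$. From $M\ge1$ and $(m*w)^{\cdot}=mw(0)+m*\dot w$ we obtain
\begin{equation}\label{eq:algebra}
  \|\mu*\mu'\|\le\|\mu\|\,\|\mu'\|,\qquad \mu*\Zo w=\Zo(cw+m*w),
\end{equation}
and $cw+m*w$ is again a corrector.

The boundary component is measured by an average of maxima over time windows,
\begin{equation}\label{eq:G}
  G(\rho)=\gamma\int_0^1p_r(\rho)\dd r,\qquad
  p_r(\rho)=\sup\big\{\me^{\nu\tau}\|\rho(\tau)\| : \tau\ge0,\ M\me^{-\kappa\tau}\ge r\big\}\quad(r>0).
\end{equation}
This is a seminorm with $G(\rho)\le\gamma\|\rho\|_{\infty,\nu}$. With
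\[
  \varepsilon^\pm(x,f,\rho)=\|x\|\pm\big(M\|f\|_{1,\omega}+G(\rho)\big),
\]
our two bounds are
\begin{equation}\label{eq:bounds}
  \elo=\sup_{\|\mu\|\le1,\;w}\varepsilon^-(\mu*y_t+\Zo w),\qquad
  \eup=\inf_{w}\varepsilon^+(y_t+\Zo w).
\end{equation}
Choosing $\mu=0$ and $w=0$ shows that $\elo\ge0$. We next isolate the properties of $\|\Pi(\cdot)\|$ on which the bounds rest.

\begin{definition}\label{def:admissible}
A seminorm $|\cdot|$ on $\E$ is \emph{admissible} if
\begin{itemize}
  \item[(S1)] $|x|=\|x\|$ for all $x\in X$;
  \item[(S2)] $|\mu*y|\le\|\mu\|\,|y|$ for all filters $\mu$ and all $y\in\E$;
  \item[(S3)] $|(0,f,\rho)|\le M\|f\|_{1,\omega}+\gamma\|\rho\|_{\infty,\nu}$ for all $f$ and $\rho$;
  \item[(S4)] $|\Zo w|=0$ for all correctors $w$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:true}
We have $\Pi(y_t)=\ee(t)$, and the seminorm $\|\Pi(\cdot)\|$ is admissible.
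\end{lemma}
\begin{proof}
Integrate \eqref{eq:derivative} with $v=\RR_0$ over $[0,t]$ and insert the result in \eqref{eq:mild}. Since $\B\RR_0=\RR_b(0)$, this gives $\Pi(y_t)=\ee(t)$. Property (S1) is clear, and (S3) follows from Assumption~\ref{ass:type}. For compactly supported $m$, $f$, and $\rho$, Fubini's theorem in $X_{-1}$ yields
\[
  \Pi(\mu*y)=c\,\Pi(y)+\int_0^\infty m(\sigma)\Sg(\sigma)\Pi(y)\dd\sigma .
\]
For compactly supported $w$, integrating the derivative of $\Sg(\tau)w(\tau)$ over $[0,\infty)$ with the help of \eqref{eq:derivative} yields $\Pi(\Zo w)=0$. Both identities extend by density, which proves (S2) and (S4).
\end{proof}

\begin{lemma}\label{lem:majorant}
Let $y\in\E$.
\begin{itemize}
  \item[(a)] Every admissible seminorm satisfies $\varepsilon^-(y)\le|y|\le\varepsilon^+(y)$.
  \item[(b)] Every filter satisfies $\varepsilon^+(\mu*y)\le\|\mu\|\,\varepsilon^+(y)$.
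\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $|\rho|$ for $|(0,0,\rho)|$. By (S1), (S3), and the triangle inequality, it suffices to show $|\rho|\le G(\rho)$. The function $\theta(\sigma)=\min\{1,M\me^{-\kappa\sigma}\}$ is nonincreasing on $[0,\infty)$. We claim that
\begin{equation}\label{eq:delay}
  |\rho|\le\gamma\,\theta(\sigma)\|\rho\|_{\infty,\nu}\qquad\text{if }\rho=0\text{ on }[0,\sigma).
\end{equation}
For $\sigma=0$ this is (S3). For $\sigma>0$, let $m_k=k\mathbf 1_{[\sigma,\sigma+1/k]}$. The function $\me^{\nu\tau}\rho(\tau)$, extended by zero, is uniformly continuous on $\R$, so $m_k*\rho(\cdot+\sigma)\to\rho$ in $C_\nu(U)$. Now (S2) and (S3) give $|\rho|\le M\me^{\omega\sigma}\gamma\me^{-\nu\sigma}\|\rho\|_{\infty,\nu}$. Together with (S3), this is \eqref{eq:delay}.

For arbitrary $\rho$, put $\varrho(\tau)=\me^{\nu\tau}\|\rho(\tau)\|$, and let $\sigma(l)=\inf\{\tau:\varrho(\tau)>l\}$ for $0\le l<\|\rho\|_{\infty,\nu}$. Given $h>0$, we cut $\rho$ into the slices
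\[
  \rho_j=\frac{\min\{(\varrho-jh)_+,h\}}{\varrho}\,\rho,\qquad 0\le jh<\|\rho\|_{\infty,\nu},
\]
with value zero where $\varrho=0$. They belong to $C_\nu(U)$ and sum to $\rho$. Moreover, $\|\rho_j\|_{\infty,\nu}\le h$ and $\rho_j=0$ on $[0,\sigma(jh))$. Hence $|\rho|\le\gamma\sum_jh\,\theta(\sigma(jh))$ by \eqref{eq:delay}. These are Riemann sums of a monotone function, and $h\to0$ gives
\[
  |\rho|\le\gamma\int_0^{\|\rho\|_{\infty,\nu}}\theta(\sigma(l))\dd l .
\]
This integral and the one in \eqref{eq:G} both equal the area of the set
\[
  \big\{(r,l)\in(0,1)\times(0,\infty): M\me^{-\kappa\tau}\ge r\text{ and }\varrho(\tau)>l\text{ for some }\tau\ge0\big\}.
\]

(b) If $M\me^{-\kappa\tau}\ge r$, then $M\me^{-\kappa(\tau-\sigma)}\ge r\me^{\kappa\sigma}$. Therefore
\[
  p_r(m*\rho)\le\int_0^\infty|m(\sigma)|\,\me^{\nu\sigma}p_{r\me^{\kappa\sigma}}(\rho)\dd\sigma .
\]
Furthermore,
\[
  \int_0^1\me^{\nu\sigma}p_{r\me^{\kappa\sigma}}(\rho)\dd r
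  =\me^{\omega\sigma}\int_0^{\me^{\kappa\sigma}}p_r(\rho)\dd r
  \le\me^{\omega\sigma}\int_0^Mp_r(\rho)\dd r
  \le M\me^{\omega\sigma}\int_0^1p_r(\rho)\dd r .
\]
The first inequality holds because $\me^{\kappa\sigma}\le M$ if $\kappa\le0$, while $p_r=0$ for $r>M$ if $\kappa>0$. The second holds because $p_r$ is nonincreasing in $r$. Thus $G(m*\rho)\le M\|m\|_{1,\omega}G(\rho)$. Combining this with $\|mx+m*f\|_{1,\omega}\le\|m\|_{1,\omega}(\|x\|+\|f\|_{1,\omega})$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:bounds}
Every admissible seminorm satisfies $\elo\le|y_t|\le\eup$. In particular,
\[
  \elo\le\|\hatu(t)-\uu(t)\|\le\eup .
\]
\end{theorem}
\begin{proof}
Let $\|\mu\|\le1$, and let $w,w'$ be correctors. By (S2), (S4), and Lemma~\ref{lem:majorant}(a),
\[
  \varepsilon^-(\mu*y_t+\Zo w)\le|\mu*y_t|\le|y_t|=|y_t+\Zo w'|\le\varepsilon^+(y_t+\Zo w').
\]
The second assertion follows from Lemma~\ref{lem:true}.
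\end{proof}

To compare with earlier certificates, we return to forward time. For $g\in C([0,t];U)$ let
\[
  G_t(g)=\gamma\int_0^1\sup\big\{\me^{\nu(t-s)}\|g(s)\| : 0\le s\le t,\ M\me^{-\kappa(t-s)}\ge r\big\}\dd r .
\]

\begin{corollary}\label{cor:forward}
Let $\overline V$ be the closure of $V$ in $D(\A)$. For $z\in W^{1,1}(0,t;\overline V)$ put
\[
  \eta(z)=M\me^{\omega t}\|\RR_0-z(0)\|+\int_0^tM\me^{\omega(t-s)}\|(\RR-\dot z+\A z)(s)\|\dd s+G_t(\RR_b-\B z).
\]
Then $\|z(t)\|-\eta(z)\le\elo\le\eup\le\|z(t)\|+\eta(z)$. In particular,
\begin{equation}\label{eq:explicit}
  \|\ee(t)\|\le\eup\le M\me^{\omega t}\|\RR_0\|+\int_0^tM\me^{\omega(t-s)}\|\RR(s)\|\dd s+G_t(\RR_b).
\end{equation}
\end{corollary}
\begin{proof}
By density we may assume that $z$ takes values in a finite-dimensional subspace of $V$. For $\lambda>\beta$, define a corrector by $w(\tau)=z(t-\tau)-\RR_0$ for $\tau\le t$ and $w(\tau)=\me^{-\lambda(\tau-t)}w(t)$ for $\tau>t$. The first component of $y_t+\Zo w$ is $z(t)$. On $[0,t]$, the other two are $\RR-\dot z+\A z$ and $\RR_b-\B z$, evaluated at $t-\tau$.

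On $(t,\infty)$, the second component is $\me^{-\lambda(\tau-t)}(\A-\lambda)w(t)$. Its weighted $L^1$ norm tends to $\me^{\omega t}\|z(0)-\RR_0\|$ as $\lambda\to\infty$. The weighted norm of the third component is nonincreasing on $[t,\infty)$. Since the windows in \eqref{eq:G} are intervals starting at zero for $r\le1$, this tail does not change $G$. The claim follows from \eqref{eq:bounds} with $\mu=(1,0)$, and $z=0$ gives \eqref{eq:explicit}.
\end{proof}

For an ISS system we have $G_t(\RR_b)\le\gamma\|\RR_b\|_{L^\infty}\le\tilde\gamma(\|\RR_b\|_{L^\infty})$, so \eqref{eq:explicit} implies \eqref{eq:HU}. If $\omega<0<\gamma$, the improvement is strict unless $\|\RR_b\|$ attains its maximum during the last $|\omega|^{-1}\ln M$ time units. If $\RR_b\in W^{1,1}(0,t;U)$ and $\B_0U\subseteq V$, then $z=\B_0\RR_b$ and the triangle inequality give the bound of \cite[Thm.~3.1]{HilU25}.

\begin{remark}
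The bound on $\|\ee(t)\|$ in \eqref{eq:explicit} needs neither continuity nor compatibility of $\RR_b$, provided that the gain estimate holds for bounded measurable inputs. In that case \eqref{eq:delay} follows from $\Phi\rho=\Sg(\sigma)\Phi(\rho(\cdot+\sigma))$, and the slicing argument applies directly to \eqref{eq:mild}.
\end{remark}

\begin{remark}
Suppose that no gain estimate is available but $\RR_b\in W^{1,1}(0,t;U)$, as in \cite{HilU25}. Then $\ee-\B_0\RR_b$ solves a problem for $\A_0$ with boundary space $\{0\}$. Add $\B_0\RR_b(t)$ to the first component of its triple. The resulting triple is mapped to $\ee(t)$ by $\Pi$, so Theorem~\ref{thm:bounds} holds for it with probes in $D(\A_0)$.
\end{remark}

\subsection{Optimality}

The central step is to show that Definition~\ref{def:admissible} loses no information. We call a seminorm \emph{Hilbertian} if it satisfies the parallelogram law.

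\begin{lemma}\label{lem:realization}
A number $\xi$ is attainable if and only if $\xi=|y_t|$ for an admissible seminorm. If $X$ is a Hilbert space, then $\xi$ is attainable with Hilbert spaces $X'$ if and only if this seminorm can be chosen Hilbertian.
\end{lemma}
\begin{proof}
Consider a $\delta$-comparison problem with state map $\Pi'$, and apply Lemma~\ref{lem:true} to it with the probe space $JV$. The seminorm $\|\Pi'(\cdot)\|$ satisfies (S1)--(S3) on $\E$. By \eqref{eq:comparison},
\begin{equation}\label{eq:close}
  \|\Pi'(\Zo w)\|\le C_w\delta,\qquad \|\Pi'(y_t)-\ee'(t)\|\le C\delta,
\end{equation}
with constants that do not depend on the comparison problem. If $\xi$ is attainable, choose such problems for $\delta=1/k$. Their seminorms are pointwise bounded, so by Tychonoff's theorem a subnet converges pointwise. The limit is admissible, has the value $\xi$ at $y_t$, and inherits the parallelogram law.

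Conversely, let $|\cdot|$ be admissible. Let $Y$ be the completion of $\E/\{y:|y|=0\}$, and write $[y]$ for the class of $y$. The map $y\mapsto[y]$ is continuous, and it is isometric on $X$. By (S2), every filter $\mu$ acts on $Y$ with norm at most $\|\mu\|$.

\emph{Step 1: The generator.} For $\lambda>\beta$, let $\mathcal T$ be the action of the filter $(0,\me^{-\lambda\cdot})$ on $Y$. Define the bounded operators
\[
  \A_\lambda=\lambda^2\mathcal T-(\lambda+d),\qquad
  \D_\lambda u=[(0,0,\lambda\me^{-\lambda\cdot}u)],\qquad\text{where}\quad
  d=\max\Big\{\frac{\omega^2}{\lambda-\omega},\frac{\nu^2}{\lambda-\nu}\Big\}.
\]
The choice of $d$ ensures that
\begin{equation}\label{eq:d}
  \frac{\lambda^2}{\lambda-\omega}\le\lambda+d+\omega,\qquad
  \frac{\lambda^2}{\lambda-\nu}\le\lambda+d+\nu .
\end{equation}
For $k\ge1$, the power $\mathcal T^k$ is the action of the density $\sigma^{k-1}\me^{-\lambda\sigma}/(k-1)!$, so that $\|\mathcal T^k\|\le M(\lambda-\omega)^{-k}$. The exponential series and \eqref{eq:d} give $\|\me^{\tau\A_\lambda}\|\le M\me^{\omega\tau}$.

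\emph{Step 2: The gain.} Let $\rho$ be continuous with compact support. Convolution with $\me^{-\lambda\cdot}$ is bounded on $C_\nu(U)$, so we can sum the exponential series in that space and find
\[
  \Phi_\lambda\rho\coloneqq\int_0^\infty\me^{\tau\A_\lambda}\D_\lambda\rho(\tau)\dd\tau=[(0,0,K\rho)],\qquad
  (K\rho)(\sigma)=\int_0^\infty\lambda\me^{-\lambda\sigma-(\lambda+d)\tau}\sum_{k\ge0}\frac{(\lambda^2\sigma\tau)^k}{(k!)^2}\,\rho(\tau)\dd\tau .
\]
For $q\ge\nu$, termwise integration yields
\begin{equation}\label{eq:K}
  K\me^{-q\cdot}=\frac{\lambda}{\Lambda}\,\me^{-q_\lambda\cdot},\qquad \Lambda=\lambda+d+q,\qquad q_\lambda=\lambda-\frac{\lambda^2}{\Lambda}.
\end{equation}
For $q=\nu$ we have $\lambda\le\Lambda$, and $q_\lambda\ge\nu$ by \eqref{eq:d}. The kernel of $K$ is nonnegative, so $\|K\rho\|_{\infty,\nu}\le\|\rho\|_{\infty,\nu}$. By (S3), $\|\Phi_\lambda\rho\|\le\gamma\|\rho\|_{\infty,\nu}$, and the identity $\Phi_\lambda\rho=[(0,0,K\rho)]$ extends to $C_\nu(U)$.

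\emph{Step 3: The state map.} The operators
\[
  \Pi_\lambda(x,f,\rho)=x+\int_0^\infty\me^{\tau\A_\lambda}f(\tau)\dd\tau+\Phi_\lambda\rho
\]
are bounded from $\E$ to $Y$, uniformly in $\lambda$. For $q>\beta$ we have $q_\lambda>\beta$ by \eqref{eq:d}. Termwise integration and \eqref{eq:K} give
\[
  \Pi_\lambda(0,\me^{-q\cdot}x,\me^{-q\cdot}u)
  =\Big[\Big(\frac{x}{\Lambda},\ \frac{\lambda^2}{\Lambda^2}\me^{-q_\lambda\cdot}x,\ \frac{\lambda}{\Lambda}\me^{-q_\lambda\cdot}u\Big)\Big].
\]
As $\lambda\to\infty$, we have $d\to0$ and $q_\lambda\to q$, so this tends to $[(0,\me^{-q\cdot}x,\me^{-q\cdot}u)]$. Together with $X$, these triples span a dense subspace of $\E$, by uniqueness of the Laplace transform and the Stone--Weierstrass theorem. Hence $\Pi_\lambda(y)\to[y]$ for every $y\in\E$.

\emph{Step 4: The probes.} For $v\in V$, property (S4) with $w(\tau)=\me^{-\lambda\tau}v$ reads
\[
  v=\mathcal T(\lambda v-\A v)+\lambda^{-1}\D_\lambda\B v\quad\text{in }Y.
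\]
With $v_\lambda=v-\lambda^{-1}\A v$, this is equivalent to
\begin{equation}\label{eq:probe}
  \A_\lambda v_\lambda+\D_\lambda\B v=\A v-d\,v_\lambda .
\end{equation}

\emph{Step 5: The comparison problem.} To obtain a boundary operator, we attach a small copy of the original problem. Let $a,b>0$ with $a^2+b^2=1$. Equip $X'=Y\times X$ with the norm $(\|z\|^2+\|x\|^2)^{1/2}$, and embed $X$ isometrically by $x\mapsto(ax,bx)$. On $D(\A')=Y\times D(\A)$ define
\[
  \A'(z,x)=\big(\A_\lambda z+\tfrac ab\D_\lambda\B x,\ \A x\big),\qquad
  \B'(z,x)=\tfrac1b\B x,\qquad\text{and put}\quad Jv=(av_\lambda,bv).
\]
The restriction of $\A'$ to $\ker\B'$ is $\A_\lambda\oplus\A_0$, and $u\mapsto(0,b\B_0u)$ is a right inverse of $\B'$ as in Assumption~\ref{ass:semigroup}. It follows that $\D'=(a\D_\lambda,b\D)$, that $\Phi'=(a\Phi_\lambda,b\Phi)$, and that $\Pi'=(a\Pi_\lambda,b\Pi)$ on $\E$. By Steps 1 and 2, the new BIVP has type $(M,\omega,\gamma,\nu)$. By \eqref{eq:probe}, condition \eqref{eq:comparison} holds with $\delta=O(1/\lambda)$. Finally, Step 3 shows that
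\[
  \|\Pi'(y_t)\|^2=a^2\|\Pi_\lambda(y_t)\|^2+b^2\|\ee(t)\|^2\to|y_t|^2\qquad\text{as }\lambda\to\infty,\ b\to0 .
\]
In view of \eqref{eq:close}, $|y_t|$ is attainable. If $|\cdot|$ is Hilbertian, then $X$, $Y$, and $X'$ are Hilbert spaces.
\end{proof}

We can now solve Problem~\ref{prob:formal}.

\begin{theorem}\label{thm:optimal}
Let Assumptions~\ref{ass:semigroup}--\ref{ass:residual} hold, and let $\elo$ and $\eup$ be given by \eqref{eq:bounds}. Then the set of attainable numbers is exactly the interval $[\elo,\eup]$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bounds} and Lemma~\ref{lem:realization}, every attainable number lies in this interval. For the converse, consider the seminorms
\[
  |y|_+=\inf_w\varepsilon^+(y+\Zo w),\qquad
  |y|_-=\inf_{\mu,w}\big\{\varepsilon^+(y+\mu*y_t+\Zo w)+\elo\,\|\mu\|\big\},
\]
where $\mu$ ranges over all filters. Clearly $|y|_-\le|y|_+\le\varepsilon^+(y)$, and both seminorms satisfy (S3) and (S4). To obtain (S2), convolve the argument of $\varepsilon^+$ with a filter and use \eqref{eq:algebra} and Lemma~\ref{lem:majorant}(b).

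For (S1), it remains to prove $|x|_-\ge\|x\|$ for $x\in X$. Let $y'=\mu*y_t+\Zo w$. Then
\[
  \varepsilon^-(y')\le\elo\,\|\mu\| .
\]
For $\mu\ne0$ this follows from \eqref{eq:bounds} by scaling. For $\mu=0$ it follows from $\varepsilon^-(\Zo w)\le\|\Pi(\Zo w)\|=0$. The triangle inequality in the first component now gives
\[
  \varepsilon^+(x+y')+\elo\,\|\mu\|\ge\|x\|-\varepsilon^-(y')+\elo\,\|\mu\|\ge\|x\| .
\]
Thus both seminorms are admissible.

By definition, $|y_t|_+=\eup$. The choice $\mu=(-1,0)$, $w=0$ shows that $|y_t|_-\le\elo$, and Theorem~\ref{thm:bounds} gives equality. For $0\le s\le1$, the seminorms $(s|\cdot|_+^2+(1-s)|\cdot|_-^2)^{1/2}$ are admissible as well, and their values at $y_t$ fill $[\elo,\eup]$. Lemma~\ref{lem:realization} completes the proof.
\end{proof}

\begin{remark}
If $\RR_0=0$ and $V=\{0\}$, then $\elo=0$, and $\eup$ equals the right-hand side of \eqref{eq:explicit}. Hence the boundary term $G_t$ is optimal for every such residual, and probes are necessary for a positive lower bound.
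\end{remark}

\begin{remark}
Defect correction alone does not give the optimal lower bound. Let $U=\{0\}$, $\omega=\nu=0$, and $M>1$. Let $v,x$ be orthonormal vectors in a Hilbert space $X$ with $\A v=0$. Take $V=\R v$, $\RR_0=v$, and $f_t=\phi x$, where $\int\phi=0$ and $F=\int|\phi|\ge(M^2-1)^{-1/2}$. For $\mu=(c,0)$ and any corrector $w=\alpha v$, the Cauchy--Schwarz inequality gives
\[
  \varepsilon^-(cy_t+\Zo w)\le|c|+|\alpha(0)|-M\sqrt{c^2F^2+\alpha(0)^2}\le|c|\big(1-F\sqrt{M^2-1}\big)\le0 .
\]
In contrast, take $\mu=(0,m)$ with $m=(MT)^{-1}\mathbf 1_{[0,T]}$ and $T>t$, and let $\alpha(\tau)=\int_\tau^\infty m$. Then $\mu*y_t+\Zo w=(v/M,(m*\phi)x,0)$, and $m*\phi$ vanishes outside $[0,t]\cup[T,T+t]$. So $\elo\ge1/M-2tF/T$, and $T\to\infty$ gives $\elo\ge1/M$.
\end{remark}

\subsection{Width of the enclosure}

More probes narrow the interval. The rate in the next result is the classical one of the implicit Euler method \cite{CraL71}. Here it holds for the certified interval, boundary residual included.

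\begin{proposition}\label{prop:width}
\begin{itemize}
  \item[(a)] If $V_1\subseteq V_2\subseteq\dots$ are probe spaces whose union is dense in $D(\A)$, then the corresponding bounds $\elo$ and $\eup$ both converge to $\|\ee(t)\|$.
  \item[(b)] Let $\RR$ and $\RR_b$ have Lipschitz constant $L$, and let $\|\RR(s)+\A\RR_0\|\le L$ on $[0,t]$. For an integer $n>14\beta t$, put $\lambda=n/t$ and $v_n=0$, and let $v_{n-1},\dots,v_0$ solve the stationary problems
  \[
    (\lambda-\A)v_j=\lambda v_{j+1}+f_t(j/\lambda),\qquad \B v_j=\rho_t(j/\lambda).
  \]
  If $V$ contains these $n$ functions, then $\eup-\elo\le CLn^{-1/2}$, where $C$ depends only on $t$ and the type.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Choose $g\in C^1([0,t];U)$ uniformly close to $\RR_b$. Next choose $x\in D(\A_0^2)$ close to $\RR_0-\B_0g(0)$ in $X$, and $f\in C([0,t];D(\A_0^2))$ close to $\RR-\B_0\dot g+\A\B_0g$ in $L^1(0,t;X)$. The function
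\[
  z(s)=\B_0g(s)+\Sg(s)x+\int_0^s\Sg(s-\sigma)f(\sigma)\dd\sigma
\]
belongs to $C^1([0,t];D(\A))$, and $\eta(z)$ is as small as we wish. Approximating $z$ in $W^{1,1}(0,t;D(\A))$ by piecewise linear functions with values in some $V_k$ keeps $\eta$ small. By Corollary~\ref{cor:forward}, the width is at most $2\eta$.

(b) The stationary problems are uniquely solvable, since $\lambda>\omega$ and $\B$ has a right inverse. Let $P_j(\tau)=\me^{-\lambda\tau}(\lambda\tau)^j/j!$ and $w=\sum_{j<n}P_jv_j$. Then $\dot w=\lambda\sum_{j<n}P_j(v_{j+1}-v_j)$, and therefore
\[
  y_t+\Zo w=(\RR_0+v_0,f,\rho),\qquad
  f(\tau)=f_t(\tau)-\mathbb Ef_t(\zeta),\qquad \rho(\tau)=\rho_t(\tau)-\mathbb E\rho_t(\zeta).
\]
Here $\zeta$ takes the value $j/\lambda$ with probability $P_j(\tau)$, so it has mean $\tau$ and variance $\tau/\lambda$. By \eqref{eq:bounds},
\[
  \eup-\elo\le2M\|f\|_{1,\omega}+2\gamma\|\rho\|_{\infty,\nu}.
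\]
The function $\rho_t$ is $L$-Lipschitz. The function $f_t$ is bounded by $L$ and is $L$-Lipschitz on either side of $t$. With $h=t\sqrt{2/n}$, the Cauchy--Schwarz and Chebyshev inequalities give
\[
  \|\rho(\tau)\|\le Lh,\qquad \|f(\tau)\|\le Lh+L\min\{1,h^2(\tau-t)^{-2}\},\qquad \tau\le2t,
\]
and the integral of the minimum is at most $4h$. For $\tau>2t$, both norms are at most $L\max\{1,t\}\,\mathbb P(\zeta<t)$, where
\[
  \mathbb P(\zeta<t)\le2^n\,\mathbb E\,2^{-\lambda\zeta}=2^n\me^{-\lambda\tau/2}\le\me^{-\lambda\tau/7}.
\]
As $\beta<\lambda/14$, this range contributes $O(L\me^{-n/7})$ to the weighted norms.
\end{proof}

If $\ee(t)\ne0$, the ratio $\eup/\elo$ therefore tends to one. This ratio bounds the overestimation of the error, and it does not involve the solution.

\subsection{Hilbert spaces}

A certificate that only has to be valid in Hilbert spaces can be sharper. To find the optimal one, we treat inner products as unknowns, as in performance estimation \cite{DroT14,BouHG23} and in the hierarchy of \cite{NavPA08}.

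Let $X$ be a separable Hilbert space and let $U$ be separable. Fix a countable set $\mathcal F$ of filters that is dense in $\R\times L^1_\beta(\R)$. Fix also a countable dense $\mathbb Q$-subspace $\mathcal Q\subseteq\E$ that contains $y_t$, is invariant under $\mathcal F$, and contains dense subsets of $X$ and of the range of $\Zo$. For $y\in\mathcal Q$ and $\mu\in\mathcal F$, consider the following linear constraints on a symmetric bilinear form $\Gamma$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
  \Gamma(y,y)&\le\varepsilon^+(y)^2, &\qquad \Gamma(\mu*y,\mu*y)&\le\|\mu\|^2\,\Gamma(y,y),\\
  \Gamma(y,y)&=\|y\|^2\ \text{ if }y\in X, & \Gamma(y,y)&=0\ \text{ if }y=\Zo w .
\end{aligned}
\end{equation}
Enumerate them, starting with $\Gamma(y_t,y_t)\le\varepsilon^+(y_t)^2$. Let $\E_k$ be the span of the triples that occur in the first $k$ constraints. Let $\elo_k$ and $\eup_k$ be the infimum and supremum of $\Gamma(y_t,y_t)^{1/2}$ over the positive semidefinite forms on $\E_k$ that satisfy these $k$ constraints. Their squares are values of finite semidefinite programs.

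\begin{theorem}\label{thm:hilbert}
The numbers attainable with Hilbert spaces $X'$ form an interval $[\elo_{\mathrm H},\eup_{\mathrm H}]\subseteq[\elo,\eup]$ that contains $\|\ee(t)\|$. Moreover, $\elo_k\uparrow\elo_{\mathrm H}$ and $\eup_k\downarrow\eup_{\mathrm H}$. In particular, $\elo_k\le\|\ee(t)\|\le\eup_k$ for every $k$.
\end{theorem}
\begin{proof}
The intervals $[\elo_k,\eup_k]$ are nested. By Lemma~\ref{lem:majorant}(a), they contain $|y_t|$ for every admissible Hilbertian seminorm, including $\|\Pi(\cdot)\|$.

Choose feasible forms $\Gamma_k$ with $\Gamma_k(y_t,y_t)^{1/2}\ge\eup_k-1/k$. For each $y\in\mathcal Q$, the number $\Gamma_k(y,y)^{1/2}$ is eventually defined and bounded by $\varepsilon^+(y)$. A diagonal subsequence therefore converges on all of $\mathcal Q$. The limit is subadditive, absolutely $\mathbb Q$-homogeneous, and bounded by $\varepsilon^+$, and it satisfies the parallelogram law. It thus extends continuously to a Hilbertian seminorm on $\E$. This seminorm is admissible by \eqref{eq:sdp} and density, and its value at $y_t$ is $\lim_k\eup_k$.

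The same argument applies to $\lim_k\elo_k$. Intermediate values arise as in the proof of Theorem~\ref{thm:optimal}, and Lemma~\ref{lem:realization} gives the result.
\end{proof}

\begin{remark}
For every $M$, the gain over \eqref{eq:HU} is unbounded even with hard boundary constraints and no probes. Let $V=\{0\}$, $\RR_0=0$, $\RR_b=0$, and $f_t(\tau)=\me^{-\omega\tau}\phi(\tau)x$, where $\|x\|=1$ and $\phi(\tau)=\cos(N\tau^2)\mathbf 1_{[t/2,t]}(\tau)$. Then \eqref{eq:HU} and the bound of \cite{HilU25} both equal $M\|\phi\|_{L^1}$, which tends to $Mt/\pi$ as $N\to\infty$.

We estimate $\eup_{\mathrm H}$ by a standard transference argument, cf.~\cite{Haa11}. For a comparison problem in a Hilbert space, put $g(\tau)=\mathbf 1_{[0,t]}(\tau)\me^{-\omega\tau}\Sg'(\tau)x$. Then
\[
  \ee'(t)=\me^{-\omega s}\Sg'(s)\int\phi(\tau)g(\tau-s)\dd\tau,\qquad 0\le s\le t/2 .
\]
Averaging the squared norms over $s$ and using Plancherel's theorem gives $\eup_{\mathrm H}\le\sqrt2M^2\sup_{q\in\R}|\int\me^{\mathrm iq\tau}\phi(\tau)\dd\tau|$. Since the Fresnel integrals are bounded, this is $O(N^{-1/2})$.
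\end{remark}

\section{Methodology: PINNs}

Because probes are free of boundary conditions, any sufficiently smooth functions can be used. Natural candidates are snapshots of the residual and of the last hidden layer of the network. Automatic differentiation supplies $\A v$ and $\B v$.

Every filter and corrector yields a valid bound, so the problems in \eqref{eq:bounds} need not be solved exactly. By density, compactly supported step functions $m$ and piecewise linear functions $\alpha_i$ suffice to approach both optimal values. The problem for $\eup$ is convex. The problem for $\elo$ becomes a concave maximization if the term $\|x\|$ in $\varepsilon^-$ is replaced by $\varphi(x)$ for a fixed functional with $\|\varphi\|\le1$, and the result is still a lower bound. As in \cite{HilU22}, the quadrature errors in space and time have to be bounded and included when $\varepsilon^\pm$ is evaluated.

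\section{Analytical examples}

We revisit two equations from \cite{HilU22}, both with soft boundary constraints and with the Euclidean norm on $U=\R^2$.

\subsection{Heat equation}

\paragraph{Semigroup properties}
Let $X=L^2(0,1)$, $\A=\frac15\partial_{xx}$ on $H^2(0,1)$, and $\B v=(v(0),v(1))$. The system is ISS \cite{HilU22,Sch20}, and its type is $(1,-\pi^2/5,\gamma,0)$ for any valid gain $\gamma$. The optimal boundary term is
\[
  G_t(\RR_b)=\gamma\Big(\me^{\omega t}\max_{[0,t]}\|\RR_b\|+\int_0^t|\omega|\,\me^{\omega(t-s)}\max_{[s,t]}\|\RR_b\|\dd s\Big).
\]
If $\RR_b$ vanishes after a time $t_0<t$, this is at most $\me^{\omega(t-t_0)}$ times the boundary term in \eqref{eq:HU}.

\paragraph{Setup}
Consider the oscillating residual $\RR_b(s)=(\sin Ns,0)$ with $Nt\in2\pi\mathbb N$, and let $\RR_0=0$ and $\RR=0$. As probes we take the real and imaginary parts of
\[
  \psi(x)=\frac{\sinh(k(1-x))}{\sinh k},\qquad k=\sqrt{5\mathrm iN}.
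\]

\paragraph{Results}
Since $\A\psi=\mathrm iN\psi$, the function $z(s)=\operatorname{Im}(\me^{\mathrm iNs}\psi)$ satisfies $\dot z=\A z$, $\B z=\RR_b$, and $z(0)=z(t)=\operatorname{Im}\psi$. Corollary~\ref{cor:forward} gives
\[
  (1-\me^{\omega t})\|\operatorname{Im}\psi\|\le\elo\le\eup\le(1+\me^{\omega t})\|\operatorname{Im}\psi\| .
\]
At $t=1/2$ we obtain $\eup/\elo\le\coth(\pi^2/20)<2.2$ for all these $N$. Moreover, $|\psi(x)|\le C\me^{-x\operatorname{Re}k}$ implies $\eup=O(N^{-1/4})$. In comparison, \eqref{eq:HU} does not depend on $N$, and the bound of \cite[Thm.~3.1]{HilU25} with a fixed $\B_0$ grows linearly in $N$.

\subsection{Klein-Gordon equation with Neumann boundary}\label{sec:kg}

\paragraph{Semigroup properties}
We write $\partial_{tt}u=\partial_{xx}u-\frac14u$ as a first order system on $X=H^1(0,1)\times L^2(0,1)$, with
\[
  \|(u,v)\|^2=\|u'\|^2+\tfrac14\|u\|^2+\|v\|^2,\qquad \B(u,v)=(-u'(0),u'(1)).
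\]
The semigroup is isometric. Hence $M=1$ and $\omega=0$, the system is not ISS, and \eqref{eq:HU} does not apply.

\paragraph{Determination of the gain}
We use the classical argument by nonharmonic Fourier series. Put $a_k=(k^2\pi^2+\frac14)^{1/2}$ for $k\ge0$ and $a_{-k}=-a_k$ for $k\ge1$. Expansion in the basis $1,\sqrt2\cos(k\pi x)$ gives
\[
  \|\Phi\rho\|^2=\sum_{k\in\mathbb Z}\Big|\int_0^\infty\me^{\mathrm ia_k\tau}\big(\rho_1(\tau)+(-1)^k\rho_2(\tau)\big)\dd\tau\Big|^2 .
\]
For real frequencies $q_k$ with mutual distances at least $\Delta$, Montgomery and Vaughan \cite{MonV74} proved
\[
  \int_0^1\Big|\sum_kc_k\me^{\mathrm iq_k\tau}\Big|^2\dd\tau\le\Big(1+\frac{2\pi}{\Delta}\Big)\sum_k|c_k|^2 .
\]
The frequencies $a_k$ with indices of equal parity are separated by at least $\Delta=2\pi-\frac12$. Applying the dual inequality to each parity, we find
\[
  \|\Phi\rho\|^2\le2(1+2\pi/\Delta)\|\rho\|_{L^2}^2\le2.05^2\|\rho\|_{L^2}^2
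\]
whenever $\rho$ is supported in an interval of length one. Summing over the intervals $[j,j+1]$ shows that Assumption~\ref{ass:type} holds for every $\nu>0$ with $\gamma=2.05/(1-\me^{-\nu})$.

\paragraph{Results}
All results of Section~\ref{sec:error} therefore apply with explicit constants. They give lower and upper bounds for the case left open in \cite{HilU22}, without the derivative of $\RR_b$ that \cite{HilU25} requires.

\section{Discussion}

We have determined which prediction errors are compatible with the growth constants, a boundary gain, the residuals, and a space of probes. In Banach spaces, the certificate of \cite{HilU22} becomes optimal once its boundary term is replaced by \eqref{eq:G} and it is minimized over correctors. The optimal lower bound requires one further operation, the filtering of the residuals in time. In Hilbert spaces, cancellation in time can be exploited as well, and Theorem~\ref{thm:hilbert} describes its full extent.

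Optimality refers to the information in Definition~\ref{def:attainable}. The comparison problems are abstract evolution equations. They need not be given by differential operators, and outside the Hilbert setting their state spaces need not be reflexive. Additional knowledge, such as self-adjointness or a maximum principle, may therefore lead to narrower intervals.

The constants $M$, $\omega$, $\gamma$, and $\nu$ must still be supplied, for which \cite{HilU25,HilU26} offer methods. We have not proved a convergence rate for the semidefinite programs, and we have not tested the bounds on trained networks. The efficient choice of probes and the extension to nonlinear equations remain open.

\end{document}
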